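# Hidden Particles and the Integral Span: A Short Proof of Schulte's Theorem on Conservation Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulte proved that, when hidden particles are allowed, the strictest additive conservation theory consistent with given reactions permits exactly their integer linear combinations. This paper gives a short proof. If the observed reactions are the columns of a matrix $E$, the required theory is the block matrix $[I \mid E]$, and its predictions can be read off from one equation. The proof needs no induction, dimension count or matrix normal form.

I also derive the consequences for inductive inference, assuming that there are finitely many detectable particle types, that some conservation theory is empirically adequate, and that background knowledge allows an elastic collision. Conjecturing the strictest theory is then reliable, and no method dominates it in speed. Up to empirical equivalence, it is the only reliable method that minimizes the worst-case number of further revisions for every body of evidence and every true theory.

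## 1 Hidden Entities and Inductive Inference

Why should a theory mention things that nobody has detected? One answer is that laws of a preferred form may be unable to express the observed regularities without them. Schulte ([2001]) makes this answer exact for the additive conservation laws of particle physics. Without hidden particles, a theory that permits some reactions must permit all their linear combinations. With hidden particles, it need permit only the combinations with *integer* coefficients, and it can forbid all others.

This result, Proposition 3 of Schulte's paper, is the main theorem that I reprove here. It identifies the closest fit to the data, and so underlies his account of which theory to conjecture and when to posit hidden particles.[^1] Schulte credits Jesse Hughes with suggesting the statement and outlining a proof, and Jeff Schanding with noticing the role of hidden particles.

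The substantial half of the theorem is the existence of a theory that forbids everything else. The original proof adds hidden particles one at a time, by induction on the data. Each step enlarges the vector space, applies the rank–nullity theorem, and extends a basis of the old kernel to a basis of the new one. It then shows that the coefficient of the new basis vector is an integer.

I keep Schulte's choice of quantum numbers and dispense with that argument. His construction starts from an identity matrix and only ever appends columns. Written out all at once, it is a system of equations *already solved for the detectable particles*, so no kernel has to be computed. The underlying device, writing the image of a map as a projection of its graph, is standard. My contribution is the observation that it settles the theorem outright.

Two other treatments are close. Schulte ([2009]) shows that hidden particles are required just when the Smith normal form of the reaction matrix has an entry other than 0 or 1. In the theory of Petri nets, Desel, Neuendorf and Radola ([1996]) show that quantities conserved modulo an integer detect exactly the cases in which the marking equation has no integer solution. These results provide effective tests, which is more than the present theorem asks for.[^2]

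Section 2 fixes the model and Section 3 states the theorem. Section 4 applies it to inductive inference. The proofs are in Section 6.

[^1]: Schulte's Theorem 5, which bounds the number of independent conserved quantities by the number of stable particles, is a separate result stated there without proof. Schulte and Drew ([2006]) give a short proof from the kinematic premise that decay products are lighter than their parent. In dual form their argument runs as follows. A conserved quantity that vanishes on the stable particles vanishes everywhere, since a lightest particle carrying it could not decay. So conserved quantities are determined by their values on the stable particles.

[^2]: My account of these two papers rests on their abstracts. I have not compared their proofs with mine in detail.

## 2 Reactions, Selection Rules and Empirical Content

The model is Schulte's. Its vector representation of reactions comes from chemistry (Aris [1969]) and from Valdés-Pérez and Erdmann ([1994]).

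Let there be $n$ types of detectable particle. A **reaction** $r$ lists finitely many reagents and products. Its vector $\mathbf r\in\mathbb Z^n$ records, for each detectable type, the number of reagents of that type minus the number of products of that type.

A **conservation theory** with $h\ge 0$ types of hidden particle is a real matrix
$$Q=[A\mid B],$$
where $A$ has $n$ columns and $B$ has $h$. Each row is a conserved quantity, and each column lists the quantum numbers of one particle. Suppose that a process has net occurrences $\mathbf x\in\mathbb Z^n$ of detectable particles and $\mathbf y\in\mathbb Z^h$ of hidden ones. It conserves all the quantities just when $A\mathbf x+B\mathbf y=\mathbf 0$. An experimenter sees only $\mathbf x$, so the **empirical content** of $Q$ is
$$C(Q)=\{\mathbf x\in\mathbb Z^n : A\mathbf x+B\mathbf y=\mathbf 0\text{ for some }\mathbf y\in\mathbb Z^h\}.$$
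The theory is **consistent** with $r$ if $\mathbf r\in C(Q)$. As in Schulte's proof, the entries of $\mathbf y$ may have either sign.

For a set of vectors $V$, I write $\operatorname{span}(V)$ for its real linear combinations and $\operatorname{int\text{-}span}(V)$ for its integer linear combinations. Applied to a set of reactions, these symbols refer to the vectors of the reactions. Applied to a matrix, they refer to its columns.

## 3 The Closest Fit With Hidden Particles

The idea is to begin by conserving the number of particles of each detectable type separately. This forbids every net change. For each observed reaction we then posit a hidden particle that carries off exactly what that reaction appears to lose.

**Theorem 1** (Schulte [2001], Proposition 3). *Let $\mathbf e_1,\dots,\mathbf e_k\in\mathbb Z^n$ be the vectors of the observed reactions, and let $E$ be the $n\times k$ matrix with these columns.*

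1. *If a conservation theory $Q$, with or without hidden particles, is consistent with the observed reactions, then $\operatorname{int\text{-}span}(E)\subseteq C(Q)$.*
2. *The conservation theory $[I\mid E]$, where $I$ is the $n\times n$ identity matrix, has empirical content exactly $\operatorname{int\text{-}span}(E)$.*

The proof is in Section 6. Schulte states the theorem for those integer vectors that represent reactions, which follows by restriction. The consistency hypothesis in Part 1 is tacit in his statement and used in his proof.

To illustrate with his example, call two detectable particles $a$ and $b$. Suppose that we observe $a\to b$ and $a+a\to a+a+b+b$, with vectors $(1,-1)$ and $(0,-2)$. These span $\mathbb R^2$, so a consistent theory without hidden particles forbids nothing. The theory $[I\mid E]$ makes the following assignments.

| | $a$ | $b$ | $h_1$ | $h_2$ |
|---|---|---|---|---|
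| first quantity | 1 | 0 | 1 | 0 |
| second quantity | 0 | 1 | −1 | −2 |

It interprets the observations as $a\to b+h_1$ and $a+a\to a+a+b+b+h_2$. It forbids $a+a\to b$, since balancing that reaction would take half an $h_2$.

Two features of the construction deserve mention. First, it is incremental, as Schulte's discussion of cognitive feasibility requires: a new observation adds one column. More generally, for any theory $Q=[A\mid B]$ and any $\mathbf e\in\mathbb Z^n$, the theory $[A\mid B\mid A\mathbf e]$ has content $C(Q)+\mathbb Z\mathbf e$, because its balance equation is $A(\mathbf x+t\mathbf e)+B\mathbf y=\mathbf 0$ with $t\in\mathbb Z$.

Second, Part 2 does not depend on having hidden reagents. Give each hidden particle an antiparticle, to obtain $[I\mid E\mid -E]$, and allow hidden particles only as products. The permitted vectors are then $E(\mathbf u-\mathbf v)$ for nonnegative integer vectors $\mathbf u,\mathbf v$, and these again make up $\operatorname{int\text{-}span}(E)$.

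When are hidden particles indispensable? Let $K$ be the set of reactions that background knowledge leaves open. The **prediction** of $Q$ is $\{r\in K:\mathbf r\in C(Q)\}$. For $S\subseteq K$, define
$$[S]=\{r\in K:\mathbf r\in\operatorname{int\text{-}span}(S)\},\qquad [S]_0=\{r\in K:\mathbf r\in\operatorname{span}(S)\}.$$

**Corollary 2.** *Let $S\subseteq K$ be finite or infinite. Then $[S]$ is the least prediction of a conservation theory that contains $S$, and $[S]_0$ is the least such prediction of a theory without hidden particles. Hence the closest fit $[S]$ requires hidden particles if and only if $[S]\ne[S]_0$.*

In particular, some theory without hidden particles predicts exactly $S$ just when $S=[S]_0$. This is Schulte's Proposition 2.

## 4 Reliable and Efficient Inquiry With and Without Hidden Particles

Fix one of two models: either hidden particles are allowed or they are not. Call a set of reactions **admissible** if it is the prediction of a theory in the chosen model. By Corollary 2, each $S\subseteq K$ lies in a least admissible set $\operatorname{cl}(S)$, namely $[S]$ or $[S]_0$.

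I assume that $K$ contains a reaction with vector $\mathbf 0$, such as an elastic collision. This serves only to make every admissible set nonempty.

A **stream for** an admissible set $H$ is an infinite sequence of reactions with range $H$. Only such streams are considered; this is the assumption that some conservation theory is empirically adequate. **Evidence** $\sigma$ is a finite, possibly empty, sequence of reactions from $K$. I write $|\sigma|$ for its length, $\operatorname{cl}(\sigma)$ for the closure of its range, and $\varepsilon|t$ for the first $t$ terms of a stream $\varepsilon$.

A **method** $\delta$ assigns a set of reactions to each evidence sequence, so empirically equivalent theories count as the same conjecture. It **converges by time** $t$ on a stream $\varepsilon$ for $H$ if $\delta(\varepsilon|s)=H$ for all $s\ge t$. It is **reliable** if it converges on every stream. A reliable method is **data-minimal** if no reliable method converges at least as early on every stream and earlier on some. The **closest-fit method** is
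$$\delta^*(\sigma)=\operatorname{cl}(\sigma).$$

A **mind change** is a difference between consecutive conjectures. For admissible $H\supseteq\operatorname{cl}(\sigma)$, let $M_\delta(\sigma,H)$ be the supremum, possibly infinite, of the number of mind changes that $\delta$ makes after $\sigma$ on streams for $H$ that extend $\sigma$.

**Proposition 3.** *Under the assumptions of this section:*

1. *In either model, $\delta^*$ is reliable and data-minimal.*
2. *In either model, $M_{\delta^*}(\sigma,H)\le M_\delta(\sigma,H)$ for every reliable $\delta$, every $\sigma$ and every admissible $H\supseteq\operatorname{cl}(\sigma)$. If $\delta(\sigma)\ne\delta^*(\sigma)$, the inequality is strict for $H=\operatorname{cl}(\sigma)$.*
3. *In the model without hidden particles, let $d=\dim\operatorname{span}(K)\le n$. Every reliable method makes at least $d$ mind changes on some stream, and $\delta^*$ is the only reliable data-minimal method that never makes more than $d$.*

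I include this proposition so that the path from Theorem 1 to Schulte's methodological conclusions is complete. Its ideas are familiar. Learning algebraic structures by taking closures is studied by Stephan and Ventsov ([2001]). Luo and Schulte ([2005]) develop mind-change optimality after each piece of evidence and apply it to linear subspaces. Part 2 uses the kind of forcing argument found in Kelly ([2007]).

With hidden particles, a single finite bound as in Part 3 need not exist, which is why Part 2 is stated locally. For example, let $n=1$ and let $K$ contain all reactions. The theory $[1\mid 2^j]$ has content $2^j\mathbb Z$, so there are arbitrarily long finite chains of admissible sets. The proof of Part 2 shows that any reliable method can be led through such a chain.

One claim in Schulte's paper needs correction. He states that reliable inquiry is impossible if there may be infinitely many hidden particles ([2001], Section 7, note 9). But each process involves only finitely many particles, so the content of such a theory is still a subgroup of $\mathbb Z^n$. That subgroup is finitely generated, and by Theorem 1 it is the content of a theory with finitely many hidden particles. Hence $\delta^*$ remains reliable. The diagonal argument outlined there stops after one step: for an odd prime $b$, the vectors $(0,-2)$ and $(0,-b)$ already generate every integer multiple of $(0,1)$.

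## 5 Conclusion

A hidden particle can serve as a counter for the number of times that an observed reaction is used in forming another. The matrix $[I\mid E]$ provides one such counter for each observation. Its conservation laws then say that the visible change is the sum of the observed changes, weighted by the counters. Since particles come in whole numbers, the weights are integers.

## 6 Proofs

**Theorem 1.** *Let $E$ have columns $\mathbf e_1,\dots,\mathbf e_k\in\mathbb Z^n$.*

1. *If $C(Q)$ contains these columns, then $\operatorname{int\text{-}span}(E)\subseteq C(Q)$.*
2. *$C([I\mid E])=\operatorname{int\text{-}span}(E)$.*

**Proof.** Part 1 (as in Schulte [2001]). Let $Q=[A\mid B]$, and choose integer vectors $\mathbf y_j$ with $A\mathbf e_j+B\mathbf y_j=\mathbf 0$. For any integers $z_j$ we have $A\sum_j z_j\mathbf e_j+B\sum_j z_j\mathbf y_j=\mathbf 0$, so $\sum_j z_j\mathbf e_j\in C(Q)$.

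Part 2. By the definition of empirical content,
$$C([I\mid E])=\{\mathbf x\in\mathbb Z^n:\mathbf x+E\mathbf y=\mathbf 0\text{ for some }\mathbf y\in\mathbb Z^k\}=\{-E\mathbf y:\mathbf y\in\mathbb Z^k\}=\operatorname{int\text{-}span}(E).\qquad\square$$

This completes the proof of the main theorem. The applications use the standard fact that every subgroup of $\mathbb Z^n$ is finitely generated. It follows that every set of integer vectors has a finite subset with the same integral span.

**Corollary 2.** *For $S\subseteq K$, the least prediction containing $S$ is $[S]$, and the least such prediction without hidden particles is $[S]_0$. The closest fit $[S]$ requires hidden particles if and only if $[S]\ne[S]_0$.*

**Proof.** For the claim about $[S]$, apply Theorem 1 to a finite subset of $S$ with the same integral span.

A theory $Q$ without hidden particles has content $\ker(Q)\cap\mathbb Z^n$. If it is consistent with $S$, this content contains $\operatorname{span}(S)\cap\mathbb Z^n$. Equality holds when $Q$ is the matrix of the orthogonal projection onto $\operatorname{span}(S)^\perp$. This proves the claim about $[S]_0$.

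If $[S]$ is the prediction of a theory without hidden particles, then $[S]_0\subseteq[S]\subseteq[S]_0$. Conversely, if $[S]=[S]_0$, then the projection just described predicts $[S]$. $\square$

**Proposition 3.** *Under the assumptions of Section 4: (1) $\delta^*$ is reliable and data-minimal. (2) It minimizes every $M_\delta(\sigma,H)$ among reliable methods, and is the only reliable method that does so. (3) Without hidden particles, $d$ is the least attainable bound on mind changes, and $\delta^*$ is the only reliable data-minimal method that attains it.*

**Proof.** Admissible sets are countable and nonempty. So evidence drawn from an admissible set $H$ can always be extended to a stream for $H$.

Part 1. On a stream for $H$, the conjectures of $\delta^*$ are nondecreasing subsets of $H$. Some finite subset of $H$ has the same integral span as $H$, and hence the same real span. Once this subset has appeared, $\delta^*$ conjectures $H$ forever. So $\delta^*$ is reliable.

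Suppose that $\delta$ converges by time $t$ on a stream $\varepsilon$ for $H$, while $\delta^*$ does not. Put $\sigma=\varepsilon|t$. Then $\delta(\sigma)=H\ne\operatorname{cl}(\sigma)$. On a stream for $\operatorname{cl}(\sigma)$ that extends $\sigma$, the method $\delta^*$ converges by time $t$, while $\delta$ does not. So $\delta^*$ is data-minimal.

Part 2. Let $\delta$ be reliable, and let $\operatorname{cl}(\sigma)=H_0\subsetneq\dots\subsetneq H_j$ be admissible sets. Extend $\sigma$ along a stream for $H_0$ until $\delta$ conjectures $H_0$. Continue along a stream for $H_1$ until it conjectures $H_1$, and so on, finishing with a stream for $H_j$. Reliability ensures that each wait ends. Therefore:

$(*)$ On some stream for $H_j$ extending $\sigma$, the method $\delta$ makes at least $j$ mind changes after $\sigma$, and at least $j+1$ if $\delta(\sigma)\ne\operatorname{cl}(\sigma)$.

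If $\delta^*$ makes $j$ mind changes after $\sigma$ on a stream for $H$, its conjectures form just such a chain, ending in $H$. Thus $(*)$ gives the inequality. If $\delta(\sigma)\ne\operatorname{cl}(\sigma)$, then $(*)$ with $j=0$ gives
$$M_\delta(\sigma,\operatorname{cl}(\sigma))\ge1>0=M_{\delta^*}(\sigma,\operatorname{cl}(\sigma)).$$

Part 3. Write $\dim\sigma$ for the dimension of the span of the reactions in $\sigma$. The method $\delta^*$ changes its mind exactly when this dimension rises. So it has made $\dim\sigma\le d$ mind changes by the end of $\sigma$. Adding independent reactions from $K$ one at a time gives a chain of $d-\dim\sigma$ strict inclusions starting from $\operatorname{cl}(\sigma)$. For empty $\sigma$, $(*)$ now gives the lower bound $d$.

Let $\delta\ne\delta^*$ be reliable and never make more than $d$ mind changes. I show that $\delta$ is not data-minimal. Choose a shortest $\sigma$ with $\delta(\sigma)\ne\delta^*(\sigma)$. By $(*)$, $\delta$ can be forced to make $d-\dim\sigma+1$ further mind changes. Hence it has made at most $\dim\sigma-1$ by the end of $\sigma$.

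In particular $\sigma$ is nonempty, say $\tau$ followed by $r$. Through $\tau$ the method agrees with $\delta^*$, so it has already made $\dim\tau\ge\dim\sigma-1$ mind changes. It follows that $\dim\sigma=\dim\tau+1$ and $\delta(\sigma)=\delta(\tau)=\operatorname{cl}(\tau)$. This conjecture omits the observed reaction $r$. So on every stream extending $\sigma$, the convergence time of $\delta$ exceeds $|\sigma|$.

Among those streams choose $\varepsilon$ with the least convergence time $t$. Alter $\delta$ at the single argument $\varepsilon|(t-1)$, giving it the range of $\varepsilon$ as its value there. The altered method converges earlier on $\varepsilon$. Any other affected stream extends $\sigma$, so $\delta$ converges on it no earlier than $t$, and the alteration causes no delay. Hence $\delta$ is not data-minimal. $\square$
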